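# Optimizing Choice Model Trees in Sublinear Time: Continuous Thresholds and Nonconvex Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice model tree divides customers by feature rules and estimates a demand model for each segment. The existing exact method uses multinomial logit (MNL) leaves and a short list of thresholds. With all thresholds allowed, its bound on the search space is of order $N^D$ for $N$ transactions and depth $D$. We show that, on data from any positive piecewise smooth density, the search can take less time than reading the data. For every $\eta>0$ and fixed depth and dimensions, we build an index in time $O(N^{1+\eta})$. With high probability, the index then yields a globally optimal tree over all real thresholds in time $O(N^\eta)$, simultaneously for all smooth leaf models, including nested, latent class, and mixed logit. The objective is certified to within any inverse power of $N$, and a minimum leaf size proportional to $N$ is met to within $N^{1/2+\eta}$ observations. No correct specification, convexity, or uniqueness of the optimum is assumed. The tree can also be re-optimized after every transaction in almost linear total time. A reduction from clique detection indicates that no fixed order of smoothness suffices for all depths.

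## 1. Introduction

A firm that prices a menu from customer features needs a demand model that it can both inspect and optimize against. Choice model trees serve this purpose. A few threshold rules define the segments, and each segment has its own discrete choice model (Mišić 2016, Aouad et al. 2023). Zhang et al. (2026) showed how to optimize such a tree as a whole. Their dynamic program finds the best tree of a given depth with MNL leaves. It fits better than greedy construction, and its prices outperformed static prices in a randomized airline experiment.

Three restrictions remain. First, optimality is relative to a grid chosen in advance, with four to fifteen bins per feature in their experiments. Their complexity bound grows as the $D$th power of the grid size. Second, their pruning rules are established for MNL leaves, and they leave the treatment of richer choice models open. Third, the search is an offline computation, to be repeated when the data or the specification change.

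These restrictions have a common source: it is hard to carry information from one candidate leaf to another. Zhang et al. pass a lower bound from a set of customers to its supersets, and they find that this becomes more valuable as the grid is refined. But an inherited bound assigns zero loss to the additional customers, so its slack is proportional to their number. Competing trees can be much closer than that. If the depth exceeds what the market needs, for example, a continuum of trees has the same population loss.

We remove all three restrictions in the large-sample regime. The data are summarized by local polynomial moments, which serve every threshold and every smooth leaf model. The search then sharpens the summary only where a nearly optimal tree depends on the missing detail. Our main technical result is that sampling noise makes such places rare, however flat or nonconvex the population objective is.

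### 1.1 Contributions

We make three contributions.

- **Certified global optimization in sublinear time.** After almost linear preprocessing, any smooth model tree problem is solved over all real thresholds in time $O(N^\eta)$ (Theorem 1). The answer is valid on every dataset, and randomness enters only the running time. One high-probability event covers all leaf models and penalties, so these may be chosen after seeing the data.

- **An isolation principle for fitted trees.** Nearly optimal trees may be numerous, but together they depend appreciably on few wavelet coefficients of the sample (Proposition 3). The proof uses no property of the population optimum.

- **Online re-estimation and its limits.** Re-optimizing after each of $N$ arrivals, or on all $N$ leave-one-out samples, takes expected time $O(N^{1+\eta})$ in total (Corollary 1). With only a fixed number of bounded derivatives, the problem encodes clique detection (Proposition 4).

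These are complexity results. The constants are very large, and we do not claim a practical implementation.

### 1.2 Related Literature

We draw on exact tree search and on the average-case analysis of optimization.

**Optimal Trees.** The closest work is Zhang et al. (2026), whose penalized estimation problem we adopt. For constant leaves, Mazumder et al. (2022), Brita et al. (2025), and van der Linden et al. (2026) search over continuous thresholds by branch-and-bound. Their speedups are established empirically. Kobourov et al. (2023) obtain almost linear time for trees of fixed size that must classify every observation correctly, which is a feasibility problem. For linear leaves, van den Bos et al. (2024) optimize over binarized features, and Wang et al. (2026) give a lookahead method for continuous ones. Pham and Mai (2026) globally optimize a single nested logit model. We know of no published almost linear bound for loss-minimizing model trees of arbitrary fixed depth, nor of a sublinear bound for re-optimizing them.

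**Optimization under Randomness.** Beier and Vöcking (2006) use random objective coefficients to separate the best solution from its competitors, and they raise the working precision until optimality is certified. Our algorithm follows that pattern, with spatial resolution in place of numerical precision. Grill et al. (2018) locate the maximum of a Brownian path with few evaluations, a one-dimensional analogue of our search. Proving anti-concentration by coupling two nearby laws follows Chatterjee (2019). Our summaries combine the multiwavelets of Alpert (1993), thresholding as in Donoho and Johnstone (1994), and polynomial approximate sufficient statistics as in Huggins et al. (2017).

### 1.3 Organization

Section 2 defines the problem. Section 3 states the main theorem and develops the algorithm. Section 4 treats repeated estimation and the role of smoothness, and Section 5 concludes. Proofs are in the appendix.

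## 2. Model and Problem Formulation

We specify the fitted model and the law of the data separately. The two need not agree.

### 2.1 Choice Model Trees with Smooth Leaves

An observation is $z=(x,w)\in\Omega:=(0,1]^d\times\mathcal W$. The vector $x$ holds the numerical features and any continuously varied prices. The element $w$ of the finite set $\mathcal W$ holds the binary features, any prices from a finite list, and the choice.

A tree $T$ has depth at most $D$ and $K(T)\le K:=2^D$ leaves. Each internal node tests a binary feature or an inequality $x_j\le t$, where $j$ is an eligible coordinate and $t$ is any real number. Leaf $k$ is therefore a region $\mathcal R_k$ equal to a box times a subset of $\mathcal W$. It carries a parameter $\theta_k$ in a polytope $\Theta$, scaled to lie in $[-1,1]^{N_0}$. The *type* of a tree is its shape together with the feature tested at each node.

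Fix constants $\Lambda_0,\Lambda_1,\ldots$. Let $\mathcal L$ be the class of losses $\ell(\theta;x,w)$ on $[-1,1]^{N_0}\times[0,1]^d\times\mathcal W$ whose derivatives of each order $k\ge0$ in $(\theta,x)$ are bounded by $\Lambda_k$. For suitable constants, $\mathcal L$ contains the negative log-likelihood of MNL with common or product-specific feature effects. It also contains those of latent class logit, normal mixed logit, and nested logit with dissimilarities bounded away from zero. The loss need not be a likelihood. For example, $\theta$ may be a price vector and $-\ell$ a smooth estimate of revenue.

Given data $z_1,\ldots,z_N$, write $S(h):=\sum_i h(z_i)$ and

$$
h_T(z):=\sum_k\mathbb I\{z\in\mathcal R_k\}\,\ell(\theta_k;z),\qquad F(T):=S(h_T)+\lambda K(T).
$$

The estimation problem is

$$
\text{[EST]}\qquad V^*:=\min\{F(T):\text{ every leaf of }T\text{ has at least }N_{\min}\text{ observations}\}.
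$$

A *query* is a triple $(\ell,\lambda,N_{\min})$ with $\ell\in\mathcal L$, $0\le\lambda\le N$, and integer $N_{\min}\in[\rho N,N]$, for a fixed $\rho>0$. The leaf-size rule of Zhang et al. (2026) has $\rho=0.05$.

The quantities $D,d,\mathcal W,\Theta,\rho$, and $(\Lambda_k)$ are constants. Time counts operations on real numbers, with unit cost for evaluating $\ell$ or an elementary function.

### 2.2 Data-Generating Process

Equip $\Omega$ with the product of Lebesgue and counting measure. Inner products and norms refer to this measure, and $|B|$ is the volume of a box $B$.

**Assumption 1.** The observations are independent with a common density $f$ that lies between two positive constants. Each coordinate $j$ has a finite set of breakpoints. Between them, $f$ is infinitely differentiable in $x_j$, with derivatives of each order bounded uniformly over $\Omega$.

Neither $f$ nor its breakpoints are known to the algorithm. If features and prices have a smooth positive density, the assumption covers demand generated by a choice model tree of any depth. It also covers smoothly varying demand that no tree represents.

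## 3. Global Search on an Indexed Sample

The algorithm alternates between solving a compressed problem and deciding where the compression must be improved. We first state its guarantee.

**Theorem 1 (Optimality and complexity).** *For every $\eta\in(0,1/2)$ and $c>0$, there are a deterministic index and a deterministic query algorithm with the following properties.*

*(i) The index does not depend on the query. It is built in time $O(N^{1+\eta})$, and an observation is inserted or deleted in amortized time $O(N^\eta)$.*

*(ii) On every dataset, every query returns in polynomial time a tree $\widehat T$ with*

$$
F(\widehat T)\le V^*+N^{-c}
$$

*and with at least $N_{\min}-N^{1/2+\eta}$ observations in each leaf.*

*(iii) Under Assumption 1, with probability at least $1-\exp\{-\Omega(\log^2N)\}$, the dataset is such that every query takes time $O(N^\eta)$.*

The tolerance $N^{-c}$ applies to the total loss, not the average loss. The second tolerance lets a leaf fall short by slightly more than the sampling error of its size. Whenever $\widehat T$ meets $N_{\min}$, it is an $N^{-c}$-optimal solution of [EST] itself. If the size rule instead requires each leaf's box to have volume at least $\rho$, the second tolerance disappears. The same proof applies, with the admissible class of Section 3.5 replaced by the feasible class.

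### 3.1 The Index

Let $n=2^L$ satisfy $N\le n\le4N$. Let $\xi\in(0,1/(100d))$ be a small constant, chosen in the proof of Theorem 1, and let $\Gamma$ be the power of two in $[n^\xi,2n^\xi)$. Set

$$
R:=\Gamma^{16},\qquad \bar m:=\lceil(c+2)/\xi\rceil,\qquad A:=5d(d+N_0+2),\qquad s:=\big\lceil n^{\xi/(5A^{\bar m+1})}\big\rceil .
$$

Here $\Gamma$ is the gain in accuracy per round, $\bar m$ is the number of refinement rounds, and $s$ bounds polynomial degrees. Lemma 1 and Propositions 1–3 are stated for sufficiently large $n$. We repeatedly use

$$
L^k=o(s)\ \text{ for every fixed }k,\qquad s^{4d}\le s^{A^{\bar m+1}}\le\Gamma^{1/4}.\tag{1}
$$

Let $\mathcal P$ be the space of functions that, for each $w$, are polynomials of degree less than $s$ in each coordinate of $x$. For a box $I$, let $\Pi_I$ be the orthogonal projection onto $\{g\mathbf 1_I:g\in\mathcal P\}$. The *summary* $b_I$ is the element of this space defined by

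$$
\langle b_I,h\rangle=S(\Pi_Ih)\qquad\text{for all }h.
$$

Its coefficients in the orthonormal Legendre basis are sums over the observations in $I$.

A dyadic interval has the form $(i2^{-l},(i+1)2^{-l}]$, and a dyadic box is a product of such intervals. The index stores $b_I$ for every dyadic box of volume at least $1/n$. For those of volume exactly $1/n$, it also stores the observations. It maintains two lists of exceptions.

- A dyadic box of volume $1/n$ is *overfull* if it has more than $L^2$ observations.
- An interval is *rough* in coordinate $j$ if it is the $j$th side of a dyadic box $I$, with $|I|\ge2/n$, whose halves $I^-,I^+$ in that coordinate satisfy
$$
\|b_{I^-}+b_{I^+}-b_I\|_2>s^{2d}\sqrt n .
$$

**Lemma 1 (Few exceptions).** *Under Assumption 1, with probability at least $1-e^{-\Omega(L^2)}$, no box is overfull and only $O(L)$ intervals are rough.*

At the start of a query, we replace $\ell$ by its tensor Chebyshev interpolant, of degree less than $s$ in each coordinate of $(\theta,x)$. We round its coefficients and $\lambda$ to multiples of $n^{-c-4}$. This changes every objective value by $O(n^{-c-1})$. For the rest of this section, $\ell$, $h_T$, and $F$ refer to this polynomial loss.

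### 3.2 Compressed Objectives

A *mesh* $\mathcal M$ is a product of $d$ partitions of $(0,1]$ into dyadic intervals of length at least $1/n$. Write $|\mathcal M|$ for its number of cells and $\Pi_{\mathcal M}:=\sum_{Q\in\mathcal M}\Pi_Q$. The mesh is *clean* if none of its intervals contains a rough interval of the same coordinate. A cell $Q$ is *heavy* if $n|Q|\ge R^d$, and *light* otherwise.

Put $e_T:=h_T-\Pi_{\mathcal M}h_T$. A tree is *$\tau$-resolved* on $\mathcal M$ if

$$
|e_T|\le\frac{\tau}{\sqrt{n|Q|}}\quad\text{on every heavy cell }Q.\tag{2}
$$

A split between very different demand models is resolved only if the cells along it are small. A split between similar models can cross large cells.

For a heavy cell, let $\Pi_Q^u$ be the sum of the projections on the $u^d$ subcells obtained by cutting each side into $u$ equal parts. The *compressed objective* is

$$
\widetilde F(T):=\sum_{Q\text{ heavy}}S(\Pi_Q^Rh_T)+\sum_{Q\text{ light}}S(h_T\mathbf 1_Q)+\lambda K(T).
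$$

The first sum is read from stored summaries, and the second involves few observations. Define

$$
\varepsilon(\tau):=\frac{\tau}{\Gamma^2},\qquad r(\tau):=\frac{\tau}{\Gamma s^{3d}} .
$$

**Proposition 1 (Certified compression).** *Suppose that no box is overfull and that $\mathcal M$ is clean with $|\mathcal M|\le\Gamma$.*

*(i) Every $\tau$-resolved tree satisfies $|\widetilde F(T)-F(T)|\le\varepsilon(\tau)$.*

*(ii) Every leaf region $\mathcal R$ satisfies $\big|S(\mathbf 1_{\mathcal R})-\sum_{Q\text{ heavy}}\langle b_Q,\mathbf 1_{\mathcal R}\rangle\big|\le\Gamma^2\sqrt n/2$.*

Part (i) takes the place of cross-set propagation. One summary bounds the objective for a continuum of thresholds and leaf parameters. The statement is deterministic, because the index has already checked the properties of the sample that it needs.

### 3.3 Mesh Refinement

For a dyadic interval $I$, let $\mathcal P(I)$ denote the univariate polynomials of degree less than $s$ on $I$. Let $\Delta(I)$ be its orthogonal complement in $\mathcal P(I^-)\oplus\mathcal P(I^+)$. A *block* of a cell $Q$ is a space

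$$
E=E_1\otimes\cdots\otimes E_d\otimes\mathbb R^{\mathcal W},
$$

where each $E_j$ is either $\mathcal P(Q_j)$ or $\Delta(I_j)$ for a dyadic $I_j\subseteq Q_j$, and at least one factor is of the second kind. These $I_j$ are the *fine intervals* of $E$. Write $P_E$ for the projection onto $E$. The blocks are mutually orthogonal, each has dimension $s^d|\mathcal W|$, and they span the orthogonal complement of the polynomials in $L^2(Q\times\mathcal W)$.

A block is a *candidate* if its cell $Q$ is heavy and its supporting box has volume at least $|Q|/\Gamma^3$. There are at most $|\mathcal M|(2\Gamma^3)^d$ candidates, and each has a supporting box of volume at least $\Gamma^{13}/n$.

To *refine* a mesh at a list of dyadic intervals of length at least $2/n$, proceed in two steps in each coordinate.

1. Make the fewest bisections needed for the midpoint of every listed interval to become an endpoint.
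2. Cut every resulting interval $(a,a+h]$ at $a+h2^{-i}$ and $a+h-h2^{-i}$, for all $i\ge1$ with $h2^{-i}\ge1/n$.

After step 2, every piece longer than $1/n$ is at least its own length away from both $a$ and $a+h$. If at most $p$ intervals are listed per coordinate, the new mesh satisfies

$$
|\mathcal M'|\le\{2L(|\mathcal M|+Lp)\}^d.\tag{3}
$$

**Proposition 2 (Refinement).** *Let $T$ be $\tau$-resolved on $\mathcal M$, and let every side of every leaf have length at least $1/s$. Mark a set of candidates that includes every candidate with $\sqrt n\|P_Eh_T\|_2\ge r(\tau)$. If $\mathcal M'$ is the refinement of $\mathcal M$ at the fine intervals of the marked blocks, then $T$ is $(\tau/\Gamma)$-resolved on $\mathcal M'$.*

Since the optimal tree is unknown, the algorithm must mark the blocks of every tree that might be optimal. If it marked $\Gamma^{\Omega(1)}$ blocks in each round, the mesh would soon be as large as the sample. The next result rules this out.

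### 3.4 Isolation of Nearly Optimal Trees

Fix the following objects independently of the data:

- a polynomial loss as in Section 3.1 and a mesh $\mathcal M$;
- a level $\tau\in[n^{-c-2},n]$;
- a nonempty semialgebraic class $\mathcal C$ of $\tau$-resolved trees;
- a bounded semialgebraic function $G$ on $\mathcal C$.

Put $F_G(T):=G(T)+S(e_T)$. A candidate $E$ is *critical* if some $T\in\mathcal C$ satisfies

$$
F_G(T)\le\inf_{\mathcal C}F_G+6\varepsilon(\tau)\qquad\text{and}\qquad\sqrt n\|P_Eh_T\|_2\ge r(\tau).
$$

**Proposition 3 (Few critical blocks).** *Under Assumption 1, for every integer $q$ with $|\mathcal M|s^{d+1}\le q\le\Gamma^{1/4}$,*

$$
\Pr\{\text{at least }q^4\text{ candidates are critical}\}\le e^{-q}.
$$

The proof is a counting argument. If many blocks were critical, we could select almost any $q$ of them and tilt the density slightly in favor of their trees. The selection could then be recovered from the tilted sample, up to a short list, by inspecting its best trees. The tilt is too small to convey that much information.

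The function $G$ is arbitrary and the failure probability is exponentially small. We can therefore take a union bound over all possible coarse summaries of the data, and over all losses. This is what allows fitted, nonconvex leaves.

### 3.5 The Full Algorithm

Let $\mathcal M_0$ be the refinement of the one-cell mesh at all rough intervals. It and all its refinements are clean. Let $\widehat b_0$ be the sum of $b_Q$ over its heavy cells, with Legendre coefficients rounded to multiples of $n^{-c-5}$. A tree is *admissible* if every leaf satisfies

$$
\langle\widehat b_0,\mathbf 1_{\mathcal R_k}\rangle\ge N_{\min}-\Gamma^2\sqrt n.\tag{4}
$$

Set $\tau_m:=n\Gamma^{-m}$, so that $n^{-c-2}\le\tau_{\bar m}\le n^{-c-1}$.

**Algorithm 1 (Query).** For $m=0,\ldots,\bar m$:

1. Let $\mathcal C_m$ be the class of admissible trees that are $\tau_m$-resolved on $\mathcal M_m$. Let $\widetilde F_m$ be the compressed objective on $\mathcal M_m$.
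2. Call $T\in\mathcal C_m$ a *survivor* if $\widetilde F_m(T)\le\inf_{\mathcal C_m}\widetilde F_m+2\varepsilon(\tau_m)$.
3. If $m=\bar m$, return a survivor, rounded as in Appendix A.5.
4. Otherwise, mark every candidate $E$ for which some survivor has $\sqrt n\|P_Eh_T\|_2\ge r(\tau_m)$. Refine $\mathcal M_m$ at their fine intervals to obtain $\mathcal M_{m+1}$.

If a box is overfull, more than $\Gamma$ intervals are rough, or a mesh would have more than $\Gamma$ cells, solve [EST] by exhaustive search instead.

Survivors are never listed. Each marking decision is a statement about polynomials in a fixed number of real variables, and it can be decided in time $\Gamma^{O(1)}$.

## 4. Online Re-Estimation and the Role of Smoothness

Because a query is much cheaper than a pass over the data, many related estimation problems cost little more than one.

**Corollary 1 (Repeated estimation).** *Under Assumption 1, for every $\eta\in(0,1/2)$, each of the following takes expected time $O(N^{1+\eta})$ in total, with the guarantees of Theorem 1(ii):*

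*(i) solving [EST] from raw data;*

*(ii) solving it after each of the first $N$ arrivals;*

*(iii) solving it on all $N$ leave-one-out samples.*

The proof of Theorem 1 uses bounds on finitely many derivatives of $f$, and its running time is uniform over densities that share the constants in Assumption 1. The number of derivatives used grows with the depth. The next result explains why.

**Proposition 4 (Finite smoothness).** *Fix $k\ge1$ and $D\ge2$. There is a single-product MNL tree problem, with $d=D$, $\lambda=0$, and $N_{\min}=\lceil3^{-D}N/2\rceil$, for which the following holds. Suppose that an algorithm runs in time $O(N^\omega)$, with $\omega\ge1$. Suppose also that, for every density with values in $[1/4,3/4]$ and derivatives up to order $k$ bounded by one, it returns a tree with $F\le V^*+1$ with probability at least $3/4$. Then $D$-cliques in $D$-partite graphs with $p$ vertices per part can be detected in randomized time $O(p^{(2k+5)\omega})$.*

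Clique detection is widely conjectured to require time $p^{\Omega(D)}$; see Chen et al. (2006) for its connection to the exponential time hypothesis. Under that conjecture, the exponent $\omega$ is $\Omega(D/k)$.

## 5. Conclusions

On piecewise smooth data, global optimization of a choice model tree does not require a threshold grid, convex leaves, or a new pass over the data for each specification. Sampling noise concentrates the dependence of nearly optimal trees on a small part of the sample's fine structure. A constant number of refinement rounds finds that part and certifies the result.

Several questions remain. We do not enforce a binding leaf count exactly, and we do not treat leaves whose share of the sample vanishes. The dimensions are fixed, and the use of real algebraic decision procedures makes the constants impractical. Replacing those procedures by the Newton bounds of Zhang et al. (2026), applied to the compressed objective, is a natural step toward an implementation.

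## References

Alpert BK (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24(1).

Aouad A, Elmachtoub AN, Ferreira KJ, McNellis R (2023) Market segmentation trees. *Manufacturing Service Oper. Management* 25(2).

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4).

Brita CE, van der Linden JGM, Demirović E (2025) Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. *AAAI*. arXiv:2501.07903.

Chatterjee S (2019) A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47(4).

Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72(8).

Donoho DL, Johnstone IM (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81(3).

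Grill JB, Valko M, Munos R (2018) Optimistic optimization of a Brownian. *NeurIPS*.

Huggins JH, Adams RP, Broderick T (2017) PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Kobourov SG, et al. (2023) The influence of dimensions on the complexity of computing decision trees. *AAAI*.

Mazumder R, Meng X, Wang H (2022) Quant-BnB: A scalable branch-and-bound method for optimal decision trees with continuous features. *ICML*. arXiv:2206.11844.

Mišić VV (2016) *Data, Models and Decisions for Large-Scale Stochastic Optimization Problems*. PhD thesis, MIT.

Pham HG, Mai T (2026) Globally optimal estimation of nested logit models. arXiv:2610.25038.

Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13(3).

van den Bos M, van der Linden JGM, Demirović E (2024) Piecewise constant and linear regression trees: An optimal dynamic programming approach. *ICML*.

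van der Linden JGM, van den Bos M, Demirović E (2026) Search strategies for optimal classification and regression trees. arXiv:2607.28170.

Wang Y, McTavish H, Babbar V, Seltzer M, Rudin C (2026) CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.

Zhang J, Ruan Y, Jin X, Teo CP (2026) Learning choice model trees for feature-based multi-product pricing: Exact optimization and field evidence. arXiv:2609.16952.

## Appendix A. Proofs

We prove the four ingredients of Section 3 and then assemble Theorem 1. The following standard facts are used.

**(F1) Norms of polynomials.** For $g\in\mathcal P$ and a box $B$, expansion in Legendre polynomials gives $\|g\mathbf 1_B\|_\infty\le s^d|B|^{-1/2}\|g\mathbf 1_B\|_2$. Applying this for each $w$ gives $\|\Pi_Bh\|_\infty\le s^d\|h\|_\infty$. A projection in one coordinate increases the supremum norm by a factor of at most $s$.

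**(F2) Markov's inequality.** For $g\in\mathcal P$ and each $w$, $\sup_B|\partial_jg|\le2s^2|B_j|^{-1}\sup_B|g|$.

**(F3) Jackson's theorem.** On an interval of bounded length, a function with bounded $k$th derivative is within $O(s^{-k})$ of a polynomial of degree less than $s$. Since Chebyshev nodes have logarithmic Lebesgue constants, interpolation approximates all $\ell\in\mathcal L$ uniformly within $O(s^{-k})$, for every $k$.

**(F4) Bernstein's inequality.** If the $Y_i$ are independent, $|Y_i|\le b$, and $\sum_i\mathbb EY_i^2\le v$, then
$$
\Pr\Big\{\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>t\Big\}\le2\exp\big(-\tfrac14\min\{t^2/v,\,t/b\}\big).
$$

**(F5) Real decision procedures (Renegar 1992).** A first-order sentence over the reals with a fixed number of variables can be decided in a number of arithmetic operations and comparisons that is polynomial in its length and in the degrees of its polynomials.

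### A.1 Proof of Lemma 1

A box of volume $1/n$ has expected count $O(1)$. It is therefore overfull with probability at most $O(1)^{L^2}/(L^2)!$.

Consider the roughness test for a box $I$ and a coordinate $j$, where $I_j$ has no breakpoint in its interior. Let $\varphi$ range over an orthonormal basis of the range of $\Pi_{I^-}+\Pi_{I^+}-\Pi_I$. The tested norm equals $(\sum_\varphi S(\varphi)^2)^{1/2}$.

Along each line in direction $j$, the function $\varphi$ is orthogonal to polynomials of degree less than $s$. By (F3), $|\mathbb ES(\varphi)|=O(Ns^{-k})$, which is at most one for a large enough constant $k$. By (F1), $\|\varphi\|_\infty\le s^d\sqrt n$. Also $N\,\mathbb E\varphi(z_1)^2=O(n)$. Hence (F4) gives $|S(\varphi)|\le L^2s^d\sqrt n+1$, except with probability $e^{-\Omega(L^2)}$.

The basis has $s^d|\mathcal W|$ elements, so by (1) the tested norm is then at most $s^{2d}\sqrt n$. A union bound covers the $n^{O(1)}$ boxes and basis functions. On the resulting event, every rough interval has a breakpoint in its interior, and there are $O(L)$ such intervals. ∎

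### A.2 Proof of Proposition 1

Call $v=g\mathbf 1_B$ a *piece* of $Q$ if $g\in\mathcal P$ and $B\subseteq Q$ is a box. We claim that, for every piece of a heavy cell and $u\in\{1,R\}$,

$$
|S(v-\Pi_Q^uv)|\le s^{3d}\sqrt{n|Q|/u}\,\|v\|_\infty.\tag{5}
$$

**Reduction to one coordinate.** Let $\pi_j$ project, in coordinate $j$ only, onto piecewise polynomials on the $u$ equal subintervals of $Q_j$. Then

$$
v-\Pi_Q^uv=\sum_{j=1}^d(\mathrm{Id}-\pi_j)\pi_1\cdots\pi_{j-1}v.
$$

Each $\pi_j$ changes a piece only on the at most two subintervals that contain an endpoint of $B_j$. By (F1), it maps a piece to a sum of at most three pieces, each with supremum norm larger by a factor of at most $s$. It therefore suffices to show, for a piece with $\|v\|_\infty\le1$, that

$$
|S((\mathrm{Id}-\pi_j)v)|\le L^{O(1)}s^{2d}\sqrt{n|Q|/u}.\tag{6}
$$

Indeed, multiplying (6) by $d(3s)^{d-1}$ gives (5). Note that $n|Q|/u\ge1$.

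**Dyadic decomposition.** For $j'\ne j$, write $B_{j'}$ as a union of at most $2L$ dyadic intervals and two fragments, with each fragment inside a dyadic interval of length $1/n$. At most $2dL^2$ observations have a coordinate in a fragment, and each contributes at most $1+s$.

The rest of the support of $(\mathrm{Id}-\pi_j)v$ is covered by $O(L^{d-1})$ disjoint dyadic boxes $I$. The $j$th side of each is a subinterval containing an endpoint of $B_j$, and its other sides come from the decompositions above. Thus $|I|\le|Q|/u$. On $I$, the function $v$ is polynomial in the other coordinates, so $(\mathrm{Id}-\pi_j)v=v-\Pi_Iv$ there. Bisecting in coordinate $j$ gives

$$
S(v\mathbf 1_I-\Pi_Iv)=\langle b_{I^-}+b_{I^+}-b_I,v\rangle+\sum_{\pm}S(v\mathbf 1_{I^\pm}-\Pi_{I^\pm}v).
$$

The term for a half vanishes unless its $j$th side has an endpoint of $B_j$ in its interior. Continue bisecting such halves while their volume exceeds $1/n$. This produces at most $2L$ inner products and two terminal boxes.

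Since the mesh is clean, each inner product is at most $s^{2d}\sqrt n\sqrt{|\mathcal W||Q|/u}$ in absolute value. A terminal box has at most $L^2$ observations and contributes at most $L^2(1+s^d)$. This proves (6) and hence (5).

**Part (i).** On a heavy cell, $h_T-\Pi_Q^Rh_T=e_T-\Pi_Q^Re_T$. Moreover, $e_T$ is there a sum of at most $K$ pieces with disjoint supports, each bounded by (2). Thus

$$
|\widetilde F(T)-F(T)|\le K|\mathcal M|s^{3d}\tau/\sqrt R\le\tau/\Gamma^2 .
$$

**Part (ii).** By (5) with $u=1$, the heavy cells contribute an error of at most $\Gamma s^{3d}\sqrt n$. The light cells contain at most $\Gamma R^dL^2\le\sqrt n$ observations. The claim follows from (1). ∎

### A.3 Proof of Proposition 2

Write $r=r(\tau)$. If a block of a heavy cell is not a candidate, then (2) gives

$$
\sqrt n\|P_Eh_T\|_2=\sqrt n\|P_Ee_T\|_2\le\sqrt{|\mathcal W|}\,\tau\Gamma^{-3/2}<r.
$$

Hence every unmarked block of a heavy cell has $\sqrt n\|P_Eh_T\|_2<r$.

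Let $\mathcal U$ be the mesh after the first refinement step, and put $e:=h_T-\Pi_{\mathcal U}h_T$. Fix a heavy cell $Q'$ of $\mathcal M'$, with $Q'\subseteq U\subseteq Q$ for $U\in\mathcal U$ and $Q\in\mathcal M$. Then $Q$ is heavy. A block of $Q$ lies in the range of $\Pi_{\mathcal U}$ if all its fine intervals have been bisected, and it is orthogonal to that range otherwise. Marked blocks are of the first kind. Therefore

$$
\Pi_Qe=0,\qquad\|P_Ee\|_2\le r/\sqrt n\quad\text{for every block }E\text{ of }Q.\tag{7}
$$

Fix $z=(x,w)$ with $x\in Q'$. Let $B$ be the intersection of $U$ with the box of the leaf containing $z$. The side $Q'_j$ is longer than $1/n$, so $x_j$ is at least $|Q'_j|$ away from both ends of $U_j$. It follows that

$$
|B_j|\ge\min\{1/s,|Q'_j|\}\ge|Q'_j|/s .
$$

On $B$, the function $e(\cdot,w)$ is a polynomial. By (F2), it retains its sign and half its largest absolute value on a sub-box with sides $|B_j|/(4ds^2)$. This sub-box contains a dyadic box $I$ with $|I|\ge|Q'|/(16ds^3)^d$.

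The indicator of $I\times\{w\}$ is orthogonal to a block unless each fine interval of the block strictly contains the corresponding side of $I$. Only $O(L^d)$ blocks qualify. By (7),

$$
\tfrac12|I|\,|e(z)|\le|\langle e,\mathbf 1_{I\times\{w\}}\rangle|\le O(L^d)\,r\sqrt{|I|/n}.
$$

Thus $\sqrt{n|Q'|}\,|e(z)|=O(L^ds^{3d/2})\,r$ throughout $Q'$. Finally, $h_T-\Pi_{Q'}h_T=e-\Pi_{Q'}e$ on $Q'$. By (F1),

$$
\sqrt{n|Q'|}\,\sup_{Q'}|h_T-\Pi_{Q'}h_T|=O(L^ds^{5d/2})\,r\le s^{3d}r=\tau/\Gamma.\qquad∎
$$

### A.4 Proof of Proposition 3

Write $\varepsilon=\varepsilon(\tau)$ and $r'=r(\tau)/s^d$. Let $\Psi$ be the union of fixed orthonormal bases of the candidates. It is an orthonormal system with $n^{O(1)}$ elements. Say that $T$ *uses* $\psi$ if $\langle h_T,\psi\rangle\ne0$.

If a fine interval $I_j$ of a block has no threshold of $T$ in its interior, then $h_T$ is polynomial along $I_j$ and is orthogonal to the block. Each tree therefore uses at most

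$$
|\mathcal M|(1+KL)^ds^d|\mathcal W|\le q\tag{8}
$$

elements of $\Psi$.

A *tuple* $\boldsymbol\psi=(\psi_1,\ldots,\psi_q)$ is an ordered list of distinct elements of $\Psi$, each multiplied by a sign. Trees $T_1,\ldots,T_q\in\mathcal C$ are *separated* for the tuple if $T_l$ does not use $\psi_{l'}$ whenever $l\ne l'$. Define two sets of samples.

- $\mathcal N_{\boldsymbol\psi}$: there are separated trees with $F_G(T_l)\le\inf_{\mathcal C}F_G+6\varepsilon$ and $\sqrt n\langle h_{T_l},\psi_l\rangle\ge r'$ for every $l$.
- $\mathcal O_{\boldsymbol\psi}$: there are separated trees with $F_G(T_l)\le F_G(T)-\varepsilon$ for every $l$ and every $T\in\mathcal C$ that uses no member of the tuple.

**Step 1: Many critical blocks give many tuples.** Suppose that $q^4$ blocks are critical. A block has dimension at most $s^{2d}$, so each of them supplies a signed basis function $\psi$ and a $6\varepsilon$-optimal tree $T$ with $\sqrt n\langle h_T,\psi\rangle\ge r'$.

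Draw $q$ of these pairs uniformly with replacement. By (8), the probability that the tree in one draw uses the function in another is at most $q^2\cdot q/q^4\le1/2$. This event includes every repetition. Hence the sample lies in $\mathcal N_{\boldsymbol\psi}$ for at least $q^{4q}/2$ tuples.

**Step 2: A sample lies in few sets $\mathcal O_{\boldsymbol\psi}$.** Fix a sample. For $\Psi'\subseteq\Psi$, consider the trees in $\mathcal C$ that use no element of $\Psi'$. If there are any, fix one, $T(\Psi')$, whose value is within $\varepsilon/2$ of their infimum.

Suppose that the sample lies in $\mathcal O_{\boldsymbol\psi}$, and let $\Psi'$ be a proper subset of the tuple, ignoring signs. For $\psi_l\notin\Psi'$, the tree $T_l$ uses no element of $\Psi'$. Thus $F_G(T(\Psi'))\le F_G(T_l)+\varepsilon/2$. By the definition of $\mathcal O_{\boldsymbol\psi}$, the tree $T(\Psi')$ must use a member of the tuple, and that member is outside $\Psi'$.

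Starting from the empty set, the members can therefore be listed in $q$ steps, with at most $q$ options at each step by (8). Allowing for order and signs, every sample lies in $\mathcal O_{\boldsymbol\psi}$ for at most $q^q\,q!\,2^q\le(2q^2)^q$ tuples. Hence

$$
\sum_{\boldsymbol\psi}\Pr(\mathcal O_{\boldsymbol\psi})\le(2q^2)^q.\tag{9}
$$

**Step 3: A small tilt.** Fix a tuple and set

$$
f':=f-\frac{\sqrt n}{Nq^2}\sum_{l=1}^q\psi_l .
$$

Each $\psi_l$ has integral zero. By (F1) and the size of its support, $\|\psi_l\|_\infty\le2^{d/2}s^d\sqrt n\,\Gamma^{-13/2}$. Therefore

$$
\|f'-f\|_\infty\le\Gamma^{-6},\qquad N\|f'-f\|_2^2\le4/q^3 .
$$

In particular, $f'$ is a density. Write $\Pr'$ for the law of a sample from $f'$, and let $X:=f'/f-1$. Under $\Pr'$, the sum $\sum_iX(z_i)$ has mean $O(q^{-3})$. Its terms are $O(\Gamma^{-6})$, and their second moments total $O(q^{-3})$. By (F4), the sum exceeds one with probability $e^{-\Omega(q^3)}$. The likelihood ratio of the sample is at most $\exp\{\sum_iX(z_i)\}$, so

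$$
{\Pr}'(\mathcal O_{\boldsymbol\psi})\le e\Pr(\mathcal O_{\boldsymbol\psi})+e^{-\Omega(q^3)}.\tag{10}
$$

**Step 4: The effect of the tilt on all trees.** Let $(z_i,z_i')$ be independent maximal couplings of $f$ and $f'$, and let $S'$ denote summation over the $z_i'$. We show that, with probability at least $1-e^{-\Gamma^3}$,

$$
\Big|S'(e_T)-S(e_T)+\frac{\sqrt n}{q^2}\sum_l\langle h_T,\psi_l\rangle\Big|\le\varepsilon\qquad\text{for all }T\in\mathcal C.\tag{11}
$$

Fix $T$ and put $Y_i:=e_T(z_i')-e_T(z_i)$. Since $\langle e_T,\psi_l\rangle=\langle h_T,\psi_l\rangle$, the expression inside the absolute value is $\sum_i(Y_i-\mathbb EY_i)$.

On the event $z_i\ne z_i'$, the two points have subprobability densities $(f-f')_+$ and $(f'-f)_+$. Both therefore lie in heavy cells, and (2) gives $|Y_i|\le2\tau/\Gamma^8$. Let $Q_l$ be the cell of $\psi_l$. Since $\|\psi_l\|_1\le\sqrt{|\mathcal W||Q_l|}$,

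$$
\sum_i\mathbb EY_i^2\le2N\int e_T^2|f'-f|\le\frac{2\sqrt n}{q^2}\sum_l\frac{\tau^2\sqrt{|\mathcal W||Q_l|}}{n|Q_l|}\le\frac{\tau^2}{\Gamma^8}.
$$

By (F4), the deviation for this tree exceeds $\varepsilon/2=\tau/(2\Gamma^2)$ with probability $e^{-\Omega(\Gamma^4)}$.

To make the bound uniform, partition the thresholds and parameters of each tree type into cubes of side $\zeta=n^{-C}$, for a large constant $C$. Choose one representative $T^\circ\in\mathcal C$ in each cube that meets $\mathcal C$. Trees in one cube route points identically outside a set $Z$, a union of at most $K$ slabs of width $\zeta$.

For another tree $T\in\mathcal C$ in the cube, Markov's inequality in $\theta$ gives $|h_T-h_{T^\circ}|=O(s^2\zeta)$ outside $Z$. Thus $\|h_T-h_{T^\circ}\|_2=O(s^2\sqrt\zeta)$. Since $\varepsilon\ge n^{-c-3}$, (F1) allows us to choose $C$ so that:

- $|e_T-e_{T^\circ}|\le\varepsilon/n^2$ on the heavy cells outside $Z$;
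- the inner-product terms in (11) for $T$ and $T^\circ$ differ by at most $\varepsilon/n$.

On the heavy cells inside $Z$, (2) gives $|e_T-e_{T^\circ}|\le2\tau/\Gamma^8$. The set $Z$ has probability at most $1/n$ under either density. Except with probability $2/(\Gamma^4)!$, it contains at most $\Gamma^4$ points of each sample. Replacing $T^\circ$ by $T$ then changes the expression in (11) by at most

$$
3\varepsilon/n+4\tau/\Gamma^4\le\varepsilon/2 .
$$

A union bound over the $n^{O(1)}$ cubes proves (11).

**Step 5: Counting.** Suppose that the first sample lies in $\mathcal N_{\boldsymbol\psi}$ and that (11) holds. Let $v$ be the infimum of $F_G$ on that sample. On the second sample, each $T_l$ has value at most $v+7\varepsilon-r'/q^2$. Each tree that uses no member of the tuple has value at least $v-\varepsilon$. By (1),

$$
r'/q^2=\frac{\tau}{\Gamma s^{4d}q^2}\ge\tau\Gamma^{-7/4}\ge9\varepsilon .
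$$

The second sample therefore lies in $\mathcal O_{\boldsymbol\psi}$. With (10), this gives

$$
\Pr(\mathcal N_{\boldsymbol\psi})\le e\Pr(\mathcal O_{\boldsymbol\psi})+e^{-\Omega(q^3)}.
$$

There are $e^{O(qL)}$ tuples. Summing and using (9) yields $\sum_{\boldsymbol\psi}\Pr(\mathcal N_{\boldsymbol\psi})\le3(2q^2)^q$. By Step 1, the probability of at least $q^4$ critical blocks is at most

$$
\frac{3(2q^2)^q}{q^{4q}/2}=6(2/q^2)^q\le e^{-q}.\qquad∎
$$

### A.5 Proof of Theorem 1

**Exhaustive search.** There are $N^{O(1)}$ ways for a tree to partition the data. For each, (F5) and bisection minimize the polynomial leaf losses to the required accuracy. The fallback therefore satisfies (ii). We also use it, with a sufficiently high constant interpolation degree, when $N$ is below the constant required by the deterministic estimates. Now suppose that the fallback is not invoked.

**Admissible trees.** Rounding changes the left side of (4) by at most one. By Proposition 1(ii), every tree feasible for [EST] is admissible. Likewise, every leaf of an admissible tree has at least $N_{\min}-2\Gamma^2\sqrt n\ge\rho N/2$ observations. Taking $\xi<\eta/2$ gives the leaf-size guarantee.

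A box with a side shorter than $1/s$ meets at most $n/s+2$ dyadic slabs of volume $1/n$. It contains at most $(n/s+2)L^2<\rho N/2$ observations. Hence admissible trees satisfy the side-length condition of Proposition 2.

**Optimality.** Let $T^*$ minimize $F$ over admissible trees. A minimizer exists because admissibility does not involve the leaf parameters, $\Theta$ is compact, and there are finitely many partitions of the data. We show by induction that $T^*\in\mathcal C_m$.

For $m=0$, (F1) gives $|e_T|=O(s^d)\le\sqrt n$, so every tree is $n$-resolved. If $T^*\in\mathcal C_m$, then Proposition 1(i) makes it a survivor. All its candidate blocks with $\sqrt n\|P_Eh_{T^*}\|_2\ge r(\tau_m)$ are marked, and Proposition 2 gives $T^*\in\mathcal C_{m+1}$.

By Proposition 1(i), every final survivor satisfies $F(T)\le F(T^*)+4\varepsilon(\tau_{\bar m})$. In terms of the original loss and penalty, its value is at most $V^*+O(n^{-c-1})$.

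**Cost of a query.** A round reads at most $\Gamma R^d$ subcell summaries, together with the summaries of the heavy cells. It also reads $O(\Gamma R^dL^2)$ observations, found by covering the light cells with dyadic boxes of volume $1/n$.

Form a grid in each coordinate from the endpoints of the cells and subcells and the coordinates of these observations. It contains the endpoints and midpoints of all candidate fine intervals. Fix a tree type, and fix the order of its thresholds relative to one another and to the grid. There are $\Gamma^{O(1)}$ such cases. In each case, the following are polynomials of degree $O(s)$ in the thresholds and leaf parameters:

- the compressed objective $\widetilde F_m(T)$;
- the left side of (4);
- the quantities $\|P_Eh_T\|_2^2$ for candidates $E$;
- the coefficients of $\Pi_Qh_T$ for heavy $Q$.

They are computed by integrating or evaluating polynomials. Condition (2) adds $d$ quantified variables, and the comparison with $\inf_{\mathcal C_m}\widetilde F_m$ adds the variables of a second tree. Each marking decision is thus a sentence with a fixed number of variables, length $\Gamma^{O(1)}$, and degree $O(s)$. By (F5), all rounds together take time $\Gamma^{O(1)}$.

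**Output.** Use (F5) and bisection to find a tree type and a cube of side at most $n^{-c-3}$ that contain a final survivor. Each threshold's range contains $O(L^2)$ observed values, which the index supplies. Further calls to (F5) fix, one threshold at a time, its position among these values, while retaining a survivor.

Return thresholds in those positions and any parameters of $\Theta$ in the cube. This tree partitions the data exactly as a survivor does, and its objective differs by $O(n^{-c-1})$. The total error is at most $N^{-c}$ for large $N$, which proves (ii).

**The index.** There are at most $n(L+1)^d$ indexed boxes. An observation belongs to at most $(L+1)^d$ of them and affects only their summaries and tests. A counter of failed tests for each interval maintains the list of rough intervals. An update therefore costs $s^{O(1)}\le\Gamma^{O(1)}$, and construction costs $n\Gamma^{O(1)}$.

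When $N$ leaves $[n/4,n]$, rebuild with $N\in(n/3,2n/3]$. Rebuilds are then $\Omega(N)$ updates apart. None of the exponents in $\Gamma^{O(1)}$ depends on $\xi$, so we may choose $\xi$ to make all these factors $O(N^\eta)$. This proves (i). It also shows that a query takes time $O(N^\eta)$ unless it invokes the fallback.

**A common event for all queries.** Set

$$
a_m:=s^{A^m},\qquad q_m:=a_m^{d+N_0+2}.
$$

By (1), $a_ms^{d+1}\le q_m\le\Gamma^{1/4}$ for $m\le\bar m$. On the event of Lemma 1, there is no overfull box, there are fewer than $\Gamma$ rough intervals, and (3) gives $|\mathcal M_0|\le L^{O(1)}\le a_0$.

Suppose that a query reaches round $m$ with $|\mathcal M_m|\le a_m$. Put $b:=\sum_{Q\in\mathcal M_m}b_Q$, so that

$$
F(T)=\lambda K(T)+\langle b,h_T\rangle+S(e_T).
$$

By (F1), the Legendre coefficients of $b$ are $n^{O(1)}$ in absolute value. Round them to multiples of $n^{-c-5}$ to obtain $\widehat b$, and let

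$$
G(T):=\lambda K(T)+\langle\widehat b,h_T\rangle .
$$

Then $|F_G-F|\le\varepsilon(\tau_m)$. With Proposition 1(i), this shows that every survivor is $6\varepsilon(\tau_m)$-optimal for $F_G$ on $\mathcal C_m$. Every marked block is therefore critical for $(\mathcal C_m,G)$.

These objects are determined by the following *configuration*: the rounded loss and penalty, $N_{\min}$, the meshes $\mathcal M_0$ and $\mathcal M_m$, and the rounded functions $\widehat b_0$ and $\widehat b$. Over all datasets and all queries, the number of configurations with $|\mathcal M_m|\le a_m$ is at most

$$
\exp\{O((s^{d+N_0}+a_ms^d)L)\}\le e^{q_m/2}.
$$

Apply Proposition 3 to each fixed configuration. Except with probability $e^{-q_m/2}$, none has $q_m^4$ or more critical blocks. In particular, this holds for whichever configuration a query produces. By (3),

$$
|\mathcal M_{m+1}|\le\{2L(a_m+Lq_m^4)\}^d\le q_m^{5d}=a_{m+1}.
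$$

By induction, every mesh of every query has at most $a_{\bar m}\le\Gamma$ cells, so the fallback is never invoked. The total failure probability is $e^{-\Omega(L^2)}+\sum_me^{-q_m/2}=e^{-\Omega(L^2)}$. This proves (iii). ∎

### A.6 Proof of Corollary 1

Every dataset queried is an independent sample from $f$. The fallback takes polynomial time and has probability smaller than every inverse power of the sample size. Each query therefore has expected cost $O(N^\eta)$. Each task needs $O(N)$ updates and at most $N$ queries. ∎

### A.7 Proof of Proposition 4

**Construction.** Let the product have utility $\theta\in[-a,a]$, and code purchase and no purchase as $y=\pm1$. The MNL loss is $\chi(\theta)-y\theta/2$, where $\chi(\theta):=\log\{2\cosh(\theta/2)\}$. On this interval, $|\chi'|\le a/4$.

Fix smooth nondecreasing functions $H$ and $\nu$ on $[0,1]$. Let $H(0)=0$ and $H=1$ on $[1/3,1]$. Let $\nu=0$ on $[0,2/3]$ and $\bar\nu:=\int_0^1\nu>0$. Take smooth bumps $\phi_1,\ldots,\phi_p$ with values in $[0,1]$, maximum one, disjoint supports in $(1/3,2/3)$, and $l$th derivatives $O(p^l)$.

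Given the graph, let $\mathcal E_{ij}$ be the set of edges between parts $i$ and $j$. For a constant $b>0$ and $\delta:=bp^{-k-2}$, define

$$
\Phi(t):=b\prod_jH(t_j)+\delta\sum_{i<j}\ \sum_{(u,v)\in\mathcal E_{ij}}\phi_u(t_i)\phi_v(t_j)\prod_{l\ne i,j}H(t_l),
$$

$$
\mu(x):=\partial_1\cdots\partial_D\Phi(x)-\sum_j\nu(x_j),\qquad f(x,y):=\frac{1+y\mu(x)}2 .
$$

Because the bumps have disjoint supports, $\partial_1\cdots\partial_D\Phi$ and its derivatives up to order $k$ are $O(b)$, uniformly over graphs. Scale $\nu$ down, and then choose $b\le\bar\nu$ small, so that $f$ meets the stated bounds and $|\partial_1\cdots\partial_D\Phi|\le\bar\nu/2$. Set $a:=b/2$.

Let $e^*$ be the largest number of edges spanned by one vertex from each part. Then $\max\Phi=b+\delta e^*$, and the maximum is attained in $(1/3,2/3)^D$.

**Population optimum.** For a leaf $B$, put $J(B):=\int_B\mu$. Its largest reduction in expected loss, relative to $\theta=-a$, is

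$$
g(B)=\max_{|\theta|\le a}\big\{|B|(\chi(a)-\chi(\theta))+(\theta+a)J(B)/2\big\}.
$$

If a side of $B$ reaches one, monotonicity of $\nu$ gives $J(B)\le-\bar\nu|B|/2\le-a|B|$. The expression is then decreasing in $\theta$, so $g(B)=0$.

A leaf with no side reaching one must receive an upper bound in a different coordinate at each of its $D$ ancestors. A tree has at most one such leaf, and it has the form $B=\prod_j(0,t_j]$. For this leaf, $J(B)\le\Phi(t)$, with equality when all $t_j\le2/3$. If $J(B)\ge a/2$, then $g(B)=aJ(B)$. Otherwise $g(B)\le3a^2/4<ab$.

The largest reduction over all trees is therefore $a(b+\delta e^*)$. It is attained by a tree whose leaves all have volume at least $3^{-D}$.

**Sampling.** Draw $N=p^{2k+5}$ observations. With probability $1-o(1)$, this optimal tree is feasible. Since boxes have finite VC dimension, average empirical losses converge uniformly over trees at rate $O_P(N^{-1/2})=o_P(\delta)$.

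When the algorithm succeeds, the average loss reduction of its output is thus $a(b+\delta e^*)+o_P(\delta)$. For large $p$, this determines $e^*$ with overall probability at least $2/3$. The graph has a $D$-clique exactly when $e^*=\binom D2$. Sampling and evaluation take time $O(N)$, which gives the stated bound. ∎
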